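# Short Proofs of the Worst-Case and Probabilistic Theorems for a Location Problem

Claude

*Autonomous unpublished manuscript*

Cornuejols, Nemhauser and Wolsey proved two main results on choosing $K$ of the $n$ columns of a non-negative matrix to maximize the sum of the row maxima. We give short proofs of both. First, for $1\le K<n$, a deterministic algorithm that sees only objective values and always finds an optimum must, in the worst case, evaluate all $\binom nK$ feasible sets. The proof needs no binomial sums. Second, for fixed $\alpha<1/6$, almost all $n$-vertex graphs have the property that, for every $K\le n^\alpha$, the $K$ vertices of largest degree solve both the problem of covering the most edges by $K$ vertices and its linear programming relaxation. The required separation of the largest degrees, quoted in the original paper, is proved here by a first-moment argument involving one vertex at a time.

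---

In [6] Cornuejols, Nemhauser and Wolsey studied the following location problem. Let $C=(c_{ij})$ be a non-negative $m\times n$ matrix with columns indexed by $N=\{1,\dots,n\}$, and put

$$z_C(S)=\sum_{i=1}^m\max_{j\in S}c_{ij}\quad(\emptyset\ne S\subseteq N),\qquad z_C(\emptyset)=0. \tag{1}$$

For a given positive integer $K\le n$, the problem is

$$\max\{z_C(S): S\subseteq N,\ |S|=K\}. \tag{2}$$

Their paper has two main results, and we reprove each in full. The first [6, Theorem 1] says that a deterministic algorithm which solves (2) from values of $z_C$ alone needs at least $\binom nK-1$ values in the worst case. The original proof evaluates $z_C$ on a special matrix by counting rows in several cases and cancelling alternating binomial sums. In Section 1 we keep the parity idea behind that matrix, but arrange that the hard instances arise from a symmetric one by altering a single column, which can be chosen in $K$ ways. This freedom replaces the counting. It also yields the exact bound $\binom nK$ for $K<n$.

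The second result [6, Theorems 2 and 3] concerns edge-vertex incidence matrices. For almost all graphs and all $K\le n^\alpha$, $\alpha<1/6$, the $K$ vertices of largest degree solve (2) and its linear programming relaxation. Most of the difficulty lies in a theorem on gaps between the largest degrees, which [6] takes from Cornuejols [5]. Theorems of this kind were also proved by Babai, Erdős and Selkow [1] and by Bollobás [3]. The usual method is to locate a threshold by sharp estimates of the binomial tail, show by a second moment that enough degrees exceed it, and then count pairs of nearly equal degrees above it. A recent use of the threshold and pair count appears in [8]. In Section 2 we let each vertex take its threshold from the rest of the graph. We then need neither the location of the largest degrees, nor a variance, nor the joint distribution of two degrees.

The only outside result used in our proofs is Hoeffding's inequality. The main limitations of the two theorems remain: the hard matrices can have exponentially many rows, and the probabilistic result is asymptotic and concerns uniformly random graphs.

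## 1. WORST-CASE PERFORMANCE OF BLACK-BOX ALGORITHMS

A *black-box algorithm* is a deterministic algorithm that receives $m$, $n$ and $K$ and may ask for $z_C(S)$ for any $S\subseteq N$, but has no other access to $C$. Each question may depend on the earlier answers.

When $C$ is a zero-one matrix, we say that $S$ *covers* a row if the row has a one in some column of $S$. Thus $z_C(S)$ is the number of rows covered by $S$, and the order of the rows is immaterial.

Let $B$ be the $2^n\times n$ matrix whose rows are all the zero-one vectors of length $n$. By symmetry, $z_B(S)$ depends only on $|S|$. We show that any one value, other than that of the empty set, can be moved up or down without disturbing the others.

The exchange of even rows for odd rows that we use is already present in the matrices of [6]. The fact that even and odd vectors become indistinguishable when any one coordinate is hidden also underlies the visual secret sharing scheme of Naor and Shamir [10]. A weighted form of the lemma can be derived from the inversion formula for coverage functions in Chakrabarty and Huang [4].

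**LEMMA 1.** *For every nonempty $A\subseteq N$ there are $2^n\times n$ zero-one matrices $B^+$ and $B^-$ such that*

$$z_{B^\pm}(A)=z_B(A)\pm1\qquad\text{and}\qquad z_{B^\pm}(S)=z_B(S)\quad\text{for all } S\ne A.$$

*Proof.* Call a row *special* if it has a one in every column outside $A$. Call it *even* or *odd* according to its number of ones in the columns of $A$. Form $B^+$ from $B$ by deleting the even special rows and duplicating the odd ones.

For any $a\in A$, flipping the entry in column $a$ is a bijection from the even special rows to the odd special rows. Hence, **whichever $a\in A$ we choose**, $B^+$ is obtained from $B$, up to row order, by flipping entry $a$ of each even special row.

If $S$ omits some $a\in A$, choose that $a$. No column of $S$ is altered, so the value of $S$ is unchanged. If $S$ contains a column outside $A$, it covers every special row before and after the flips, so again its value is unchanged.

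The only remaining set is $A$. It covers every special row except the one that vanishes on $A$. This row is even, so it occurs once in $B$ and not at all in $B^+$. The value of $A$ therefore rises by one.

To form $B^-$, interchange "even" and "odd" in the construction. The uncovered special row now occurs twice, and the value of $A$ falls by one. ∎

For example, let $n=3$ and $A=\{1,2\}$. The special rows of $B$ are $001,101,011,111$. Altering column 1 turns them into $101,101,011,011$, and altering column 2 turns them into $011,101,011,101$. The two lists differ only in order.

The deduction of a lower bound is the standard hidden-set argument, as in [6, 11].

**THEOREM 1.** *Let $1\le K<n$. A black-box algorithm that solves (2) for all $2^n\times n$ zero-one matrices evaluates, on the input $B$, all $\binom nK$ sets of cardinality $K$.*

*Proof.* Suppose that on $B$ the algorithm returns $S$ without evaluating some set $A$ of cardinality $K$. By Lemma 1 it receives the same answers on $B^+$ and on $B^-$, so it returns $S$ on these inputs too. All sets of cardinality $K$ have the same value under $B$. If $S\ne A$, the algorithm is wrong on $B^+$, where $A$ is the only optimal set. If $S=A$, it is wrong on $B^-$, where every other feasible set is better than $A$. Such a set exists because $K<n$. ∎

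For $K=n$ the bound $\binom nK-1$ of [6] is zero, so Theorem 1 contains that result for every $K$. Taking $K=\lfloor n/2\rfloor$ shows that no number of function values polynomial in $n$ can guarantee an optimal solution.

Rows with more than $K$ zeroes are never special when $|A|=K$. Deleting them from all the matrices preserves the argument and leaves $\sum_{j\le K}\binom nj$ rows, a number polynomial in $n$ when $K$ is fixed.

## 2. COVERING EDGES BY VERTICES IN RANDOM GRAPHS

Let $G=(V,E)$ be a simple graph on $n\ge2$ vertices. When $C$ is its edge-vertex incidence matrix, (2) asks for $K$ vertices that meet as many edges as possible. The linear programming relaxation considered in [6] is

$$
\begin{aligned}
\max\ & \textstyle\sum_{e\in E}\sum_{v\in e}x_{ev}\\
& \textstyle\sum_{v\in e}x_{ev}\le1, && e\in E,\\
& 0\le x_{ev}\le y_v, && e\in E,\ v\in e,\\
& \textstyle\sum_{v\in V}y_v=K,\\
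& 0\le y_v\le1, && v\in V.
\end{aligned}\tag{3}
$$

For fixed $y$, the best choice of $x$ has value

$$f(y)=\sum_{uv\in E}\min\{1,\,y_u+y_v\}.$$

If $y$ is the characteristic vector of $S$, then $f(y)$ is the number of edges covered by $S$.

We choose $G$ uniformly among the graphs on $V$, so that the edges are present independently with probability $1/2$. A property holds for *almost all graphs* if its probability tends to one as $n\to\infty$. Write $d(v)$ for the degree of $v$, and $d_1\ge\dots\ge d_n$ for the ordered degrees. Put

$$\varepsilon=6\sqrt{(\ln n)/n}.$$

Each degree is binomial. All we need to know about this distribution is that raising a threshold by one changes the tail very little. We use Hoeffding's inequality [7] in the following form: if $X$ is binomial with parameters $r$ and $1/2$, then $\Pr(X\ge r/2+\lambda)\le e^{-2\lambda^2/r}$ for all $\lambda>0$.

**LEMMA 2.** *Suppose $\varepsilon<1$, and let $X$ be binomial with parameters $n-1$ and $1/2$. For every integer $t$,*

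$$\Pr(X\ge t+1)\ge(1-\varepsilon)\Pr(X\ge t)-n^{-2}.$$

*Proof.* Let $\lambda=\sqrt{n\ln n}\ge1$ and $T=(n-1)/2+\lambda$. Hoeffding's inequality gives $\Pr(X\ge T)\le n^{-2}$. For an integer $s$ with $0\le s<T$ we have $s+1\le(n+3\lambda)/2=(n/2)(1+\varepsilon/2)$, and so

$$\frac{\Pr(X=s+1)}{\Pr(X=s)}=\frac n{s+1}-1\ge\frac2{1+\varepsilon/2}-1\ge1-\varepsilon.$$

Thus $\Pr(X=s+1)\ge(1-\varepsilon)\Pr(X=s)$ for all integers $s<T$, the case $s<0$ being trivial. Summing over $t\le s<T$ gives $\Pr(X\ge t+1)\ge(1-\varepsilon)\Pr(t\le X<T)$, and the lemma follows. ∎

The next lemma is the main step. Giving each element a threshold determined by the others is the device of the isolation lemma of Mulmuley, Vazirani and Vazirani [9], which Beier and Vöcking [2] used to bound the gap between the best and second best solutions of a random optimization problem. Shifting one coordinate by a unit also appears in Ta-Shma's proof [12] of the isolation lemma. Degrees are not independent, but the method still applies because deleting a vertex lowers each remaining degree by at most one.

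**LEMMA 3.** *For all integers $1\le K<n$ and $l\ge1$,*

$$\Pr(d_K-d_{K+1}<l)\le7K(l+1)\sqrt{(\ln n)/n}.$$

*Proof.* We may assume $\varepsilon<1$, since otherwise the bound exceeds one. Let $t_v$ be the $K$th largest degree in the graph $G-v$, and let

$$U_j=\{v\in V: d(v)\ge t_v+j\},\qquad j=0,1,2,\dots.$$

Deleting $v$ raises no degree. It also leaves at least $K$ vertices whose degree was at least $d_{K+1}$, and each of these loses at most one edge. Hence, for every $v$,

$$d_{K+1}-1\le t_v\le d_K. \tag{4}$$

By the upper bound in (4), $|U_0|\ge K$. By the lower bound, every vertex of $U_{l+1}$ has degree at least $d_{K+1}+l$. So $|U_{l+1}|\le K$ always, and $|U_{l+1}|\le K-1$ when $d_K-d_{K+1}<l$. Therefore

$$\Pr(d_K-d_{K+1}<l)\le K-\mathbb E|U_{l+1}|. \tag{5}$$

Now $d(v)$ is independent of $G-v$. Condition on $G-v$ and apply Lemma 2 with $t=t_v+j$. Averaging over $G-v$ and summing over $v$, we obtain

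$$\mathbb E|U_{j+1}|\ge(1-\varepsilon)\,\mathbb E|U_j|-1/n.$$

Starting from $|U_0|\ge K$, this gives

$$\mathbb E|U_{l+1}|\ge(1-\varepsilon)^{l+1}K-(l+1)/n\ge K-(l+1)(\varepsilon K+1/n).$$

Substitute in (5) and use $1/n\le K\sqrt{(\ln n)/n}$. ∎

It remains to pass from a gap in the degrees to optimality. The inequality (6) below is the dual solution of [6] written in terms of the primal variables.

**THEOREM 2.** *Fix $\alpha<1/6$. For almost all graphs the following holds simultaneously for all positive integers $K\le n^\alpha$. The set $S^*$ of the $K$ vertices of largest degree is uniquely determined, and its characteristic vector $y^*$ is the unique optimal $y$ in (3). In particular, $S^*$ is the unique optimal solution to (2).*

*Proof.* Apply Lemma 3 with $l=K$. The probability that $d_K-d_{K+1}<K$ for some $K\le n^\alpha$ is at most

$$7\sqrt{(\ln n)/n}\sum_{1\le K\le n^\alpha}K(K+1)\le14\,n^{3\alpha-1/2}\sqrt{\ln n},$$

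which tends to zero. It therefore suffices to prove the conclusion for a graph and an integer $K$ with $d_K-d_{K+1}\ge K$. This gap determines $S^*$ uniquely.

Let $F$ be the set of edges with both ends in $S^*$, and let $\rho_v$ be the degree of $v$ after these edges are deleted. Bound the term of $f(y)$ belonging to an edge $uv$ by $1$ if $uv\in F$, and by $y_u+y_v$ otherwise. Then

$$f(y)\le|F|+\sum_{v\in V}\rho_vy_v, \tag{6}$$

with equality at $y=y^*$. For $v\in S^*$ and $w\notin S^*$,

$$\rho_v\ge d_K-(K-1)>d_{K+1}\ge\rho_w.$$

So, subject to $0\le y_v\le1$ and $\sum_v y_v=K$, the right side of (6) is maximized only at $y^*$. The same is then true of $f$. ∎

Lemma 3 also gives the whole of the degree theorem quoted as Lemma 2 in [6]. Let $\alpha,\beta\ge0$ satisfy $2\alpha+\beta<1/2$. Take $l=\lfloor n^\beta\rfloor+1$ and sum over $K\le n^\alpha$. The resulting bound is $O(n^{2\alpha+\beta-1/2}\sqrt{\ln n})$, so almost all graphs satisfy $d_K-d_{K+1}>n^\beta$ for every $K\le n^\alpha$.

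Finally, if only one value $K=K(n)$ is prescribed for each $n$, the proof of Theorem 2 requires no sum over $K$. Its conclusion for that value then holds for almost all graphs whenever $K=o\big((n/\ln n)^{1/4}\big)$.
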